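\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\C}{\mathbb C}
\newcommand{\ep}{\epsilon}
\newcommand{\Jd}{J^\dagger}
\newcommand{\cB}{\mathcal B}

\title{\bf Bulk universality of complex matrix models with mixed
potentials at weak non-Hermiticity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study complex $N\times N$ matrices $J=H+i\ep A$ in the limit where $N\ep^2$
tends to a positive constant. The action is the trace of a polynomial in $J$
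and $\Jd$ with real couplings, plus an even confining polynomial potential
for $A$. Mixed words such as $(J\Jd)^k$ are allowed, so that no determinantal
formula is available at finite $N$. We assume that on Hermitian matrices the
polynomial keeps its degree and is confining. If it does not confine on
complex matrices, we impose a large fixed bound on $\|J\|$. We prove that,
near every point where the density of the associated Hermitian model is
positive, all microscopic correlation functions converge locally uniformly to
those given by the kernel of Fyodorov, Khoruzhenko and Sommers. Any fixed
number of Dirac mass terms may be included. The proof rests on the convergence
of the characteristic polynomial to a universal random entire function.
\end{abstract}

\section{Introduction}\label{intro}

A random matrix model is useful as an effective description only if its
predictions do not depend on the terms of the action that symmetry leaves
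undetermined. For Hermitian matrices this is well understood. A single-trace
action is a function of the eigenvalues, the model is solved by orthogonal
polynomials, and the microscopic correlations in the bulk are given by the
sine kernel for every confining polynomial potential \cite{DKMVZ,LL,PS}.

For a complex matrix $J$, invariance under unitary conjugation allows the
trace of any word in $J$ and $\Jd$. Most of these traces are not functions of
the eigenvalues. The solvable polynomial actions consist of $\tr J\Jd$ and of
the harmonic terms $\tr(J^k+J^{\dagger k})$. They form a small part of those
allowed by symmetry, and beyond degree two they cannot be normalized without a
cut-off \cite{EF,ACV}.

We are concerned with weak non-Hermiticity, where the imaginary parts of the
eigenvalues are comparable to the spacing of their real parts. Fyodorov,
Khoruzhenko and Sommers found this regime and computed its correlation kernel
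in the Gaussian model \cite{FKS97}. They also gave a heuristic supersymmetric
argument for the universality of the density, which extends to invariant
ensembles \cite{FKS98}. Our starting point is the work of Akemann \cite{A02}.
He added even harmonic terms to the Gaussian action and derived the
universality of all correlation functions at the origin, with any number of
Dirac masses. His derivation assumes large-$N$ factorization and a smooth
limit of the recursion coefficients. He excludes the mixed terms $(J\Jd)^k$,
$k\ge2$, does not treat general potentials for the Hermitian and
anti-Hermitian parts, and leaves the rest of the bulk open.

Several rigorous results have appeared since. Akemann, Cikovic and Venker
\cite{ACV} proved the Gaussian limit throughout the bulk, and showed that it
survives a hard or soft constraint on $\tr J\Jd$. They noted that local
universality had not been shown for harmonic potentials with a cut-off. Ameur
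and Byun \cite{AB} studied determinantal Coulomb gases in a thin band. They
characterized the translation invariant scaling limits and proved convergence
for the Gaussian and Laguerre weights. Osman \cite{Osm} proved universality
for matrices that satisfy a multi-resolvent local law and have an additional
Gaussian component. From this he obtained weak convergence of the correlation
functions for pairs of independent Wigner matrices with smooth entries. To our
knowledge no result at weak non-Hermiticity covers an action containing
$\tr(J\Jd)^2$.

In this article we allow arbitrary words in $J$ and $\Jd$ with real couplings,
provided that the polynomial keeps its degree and is confining on Hermitian
matrices. The anti-Hermitian part may have any even confining polynomial
potential. For confining actions no cut-off is needed, and for the others we
bound $\|J\|$ by a large constant. We prove locally uniform convergence of all
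massless and massive correlation functions at every point where the limiting
Hermitian density is positive. The support of this density may consist of
several intervals and may have singular points elsewhere. The statement of
\cite{A02}, supplied with the cut-off that it needs, is a special case.

Since orthogonal polynomials in the plane are not available, we study the
characteristic polynomial itself as a random entire function. For unitary and
Hermitian matrices such microscopic limits go back to \cite{CNN,CHNNR}, see
also \cite{AW}. Expansions in principal minors were used on the macroscopic
scale in \cite{BCG}. Our main new tool is a bound on such an expansion that
uses only permutation invariance and moments of the minors. It allows us to
deduce the universality of $J$ from that of its Hermitian part.

Section \ref{model} defines the model and states the result. In Section
\ref{char} we find the limit of the characteristic polynomial. Section
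\ref{uni} passes from this limit to the correlation functions, and Section
\ref{con} lists what remains open.

\section{The model}\label{model}

We write the complex $N\times N$ matrix $J$ in terms of Hermitian matrices $H$
and $A$ as
\begin{equation}\label{J}
 J=H+i\ep A,\qquad \ep=\ep_N>0,\qquad
 \lim_{N\to\infty}4N\ep^2=\alpha^2\in(0,\infty).
\end{equation}
The action is
\begin{equation}\label{S}
 S(J)=\tr W(J,\Jd)+\tr U(A),\qquad
 W(J,\Jd)=\frac12\sum_{|w|\le d}g_w\,(w+w^\dagger).
\end{equation}
The sum runs over all words $w$ in $J$ and $\Jd$ of length $|w|\le d$, where
$d\ge2$ is even. We make the following assumptions throughout.
\begin{itemize}
\item[(A1)] The couplings are real, and $g_w=g_w^\infty+O(1/N)$.
\item[(A2)] The polynomial $V(x)=\sum_w g_w^\infty x^{|w|}$ has degree $d$ and
positive leading coefficient.
\item[(A3)] $U$ is a fixed, even, non-constant real polynomial with positive
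leading coefficient.
\end{itemize}
We call $W$ \emph{confining} if there are $c,C>0$ such that, for all large $N$
and all $J$,
\begin{equation}\label{conf}
 \tr W(J,\Jd)\ge c\tr H^2-CN .
\end{equation}
By H\"older's inequality this holds, for example, if $W$ is $g(J\Jd)^{d/2}$
with $g>0$ plus any combination of shorter words.

Let $\rho$ be the equilibrium density of the Hermitian model
$e^{-N\tr V(H)}dH$. It is continuous and compactly supported. Let $\kappa>0$
be the second moment of the equilibrium density of $e^{-N\tr U(A)}dA$. We fix
a real point $E$ with $\rho(E)>0$ and a number $n\ge0$ of flavors, with
rescaled masses $\zeta_1,\dots,\zeta_n\in\C$. Put
\begin{equation}\label{mu}
 d\mu(J)=\prod_{f=1}^n\bigl|\det(J-E-\zeta_f/N)\bigr|^2\,e^{-NS(J)}\,dH\,dA .
\end{equation}
Our model is the probability measure $\PP$ proportional to $\mu$ on
$\{\|J\|\le L\}$. Here $\|\cdot\|$ is the operator norm, and $L=\infty$ is
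allowed when $W$ is confining.

The model of \cite{A02} has the Gaussian part
$(1-\tau^2)^{-1}\tr(J\Jd-\frac\tau2(J^2+J^{\dagger2}))$ with
$N(1-\tau^2)=\alpha^2$. In our notation it corresponds to $E=0$, imaginary
$\zeta_f$, and
\begin{equation}\label{old}
 \ep^2=\frac{1-\tau}2,\qquad U(x)=\frac{x^2}2,\qquad
 W=\frac{(J+\Jd)^2}{4(1+\tau)}
 +\sum_{j=2}^{d/2}\frac{g_{2j}}{4j}\,(J^{2j}+J^{\dagger\,2j}).
\end{equation}

Consider the Schur decomposition $J=\Theta(Z+R)\Theta^\dagger$, with $\Theta$
unitary, $Z=\diag(z_1,\dots,z_N)$ and $R$ strictly upper triangular. If the
eigenvalues are taken in uniformly random order, then $(Z,R)$ has the density
\begin{equation}\label{schur}
 P(Z,R)\ \propto\ \prod_{j<l}|z_j-z_l|^2\prod_{j,f}|z_j-E-\zeta_f/N|^2\;
 e^{-NS(Z+R)}\,\mathbf 1_{\|Z+R\|\le L}.
\end{equation}
The $k$-point correlation function is
\begin{equation}\label{Rk}
 R_N(z_1,\dots,z_k)=\frac{N!}{(N-k)!}\int P(Z,R)\,d^2z_{k+1}\cdots d^2z_N\,dR .
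\end{equation}
In the presence of mixed words the integral over $R$ does not factor out.

The limit will be expressed through $\hat\alpha=\alpha\sqrt\kappa$ and the
kernel of \cite{FKS97},
\begin{equation}\label{K}
 K(\xi_1,\xi_2)=\frac{\sqrt2}{\pi^{3/2}\hat\alpha}\,
 e^{-[(\im\xi_1)^2+(\im\xi_2)^2]/\hat\alpha^2}
 \int_0^{\pi\rho(E)}e^{-\hat\alpha^2v^2/2}
 \cos\bigl(v(\xi_1-\bar\xi_2)\bigr)\,dv .
\end{equation}
We write $\rho_S(\xi_1,\dots,\xi_k)=\det[K(\xi_j,\xi_l)]_{j,l\le k}$, the
empty determinant being $1$.

\begin{theorem}
Assume \eqref{J} and (A1)--(A3), and let $\rho(E)>0$ and $n\ge0$. There is a
constant $L_0$, depending only on $V,U,E,n$, with the following property. Fix
a finite $L\ge L_0$ or, if $W$ is confining, any $L\in[L_0,\infty]$. Then for
every $k\ge1$
\begin{equation}\label{main}
 \lim_{N\to\infty}N^{-2k}R_N\Bigl(E+\frac{\xi_1}N,\dots,E+\frac{\xi_k}N\Bigr)
 =\frac{\rho_S(\xi_1,\dots,\xi_k,\zeta_1,\dots,\zeta_n)}
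 {\rho_S(\zeta_1,\dots,\zeta_n)},
\end{equation}
uniformly for $(\xi,\zeta)$ in compact subsets of $\C^{k+n}$. The right hand
side extends continuously to coinciding masses and is understood in this sense
there.
\end{theorem}

In the proof we let the masses depend on $N$ and converge, and we suppress
this dependence in the notation. The constants $c,C>0$ do not depend on $N$,
and all estimates are meant for large $N$. We write $\|\cdot\|_2$ for the
$\ell^2$ and Hilbert--Schmidt norms, and $\|\cdot\|_{L^p}$ for norms of random
variables.

\section{The asymptotics of characteristic polynomials}\label{char}

In this section we replace the condition $\|J\|\le L$ by
\[
 J\in\Omega_M=\{\|H\|\le M,\ \|A\|\le M\},
\]
where $M$ is any fixed number such that $(-M,M)$ contains the supports of both
equilibrium densities. We denote the normalized restriction of $\mu$ to
$\Omega_M$ by $\PP^M$. By unitary invariance we may take
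$H=\diag(\lambda_1,\dots,\lambda_N)$ and
$A=\Theta\diag(a_1,\dots,a_N)\Theta^\dagger$, with the $\lambda_j$ ordered by
increasing distance from $E$. Put
\[
 x_j=N(\lambda_j-E),\qquad u_j=\frac1{x_j-i},\qquad s=\sum_ju_j,\qquad
 B=N\ep A .
\]
Regarding $u$ as a diagonal matrix, we see that the rescaled eigenvalues of
$J$ are the zeros of
\begin{equation}\label{GN}
 G_N(\xi)=\frac{\det(J-E-\xi/N)}{\det(H-E-i/N)}=\det(1+uY),\qquad
 Y=iB+i-\xi .
\end{equation}
The entries of $B$ will be of order one, while $\sum_j|u_j|$ diverges with
$N$. We therefore need estimates on such determinants that keep the
cancellation in $\sum_ju_j$.

For a set $I$ of indices let $Y_I$ be the corresponding principal submatrix,
and let $[k]=\{1,\dots,k\}$. We call a finite or infinite random matrix $Y$
\emph{admissible} if its law is invariant under simultaneous permutations of
rows and columns, and if for every even $p$ there is a constant $b_p$ with
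\[
 \|\det Y_{[k]}\|_{L^p}\le(b_p\sqrt k)^k\qquad\text{for all }k\ge1 .
\]
For a deterministic vector $u$ of finite support we write
\[
 D(u)=\det(1+uY)=1+\sum_{k\ge1}D_k(u),\qquad
 D_k(u)=\sum_{|I|=k}\det Y_I\prod_{j\in I}u_j .
\]

\begin{lemma}\label{key}
Let $Y$ be admissible and let $p$ be even. For all $k\ge1$, all $t>0$ and
every set $\mathcal I$ of indices,
\begin{equation}\label{keybound}
 \|D_k(u)\|_{L^p}\le\Bigl(\frac{C\sqrt k}t\Bigr)^k
 \prod_{j\in\mathcal I}(1+t|u_j|)\,
 \exp\Bigl(t\Bigl|\sum_{j\notin\mathcal I}u_j\Bigr|
 +Ct^2\sum_{j\notin\mathcal I}|u_j|^2\Bigr),
\end{equation}
where $C$ depends only on $p$ and $b_p$.
\end{lemma}

\begin{proof}
Expand $|D_k(u)|^p$ as a sum over tuples $(I_1,\dots,I_p)$ of sets of size
$k$, with the last $p/2$ factors conjugated. Put $u^{(b)}=u$ for $b\le p/2$
and $u^{(b)}=\bar u$ otherwise. For non-empty $\Gamma\subset[p]$, let
$n_\Gamma$ be the number of indices $j$ with $\{b:j\in I_b\}=\Gamma$. Two
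tuples with the same numbers $\mathbf n=(n_\Gamma)$ differ by a permutation of
the indices. The expectation of the product of the $p$ minors is therefore a
function $\gamma(\mathbf n)$, and $|\gamma(\mathbf n)|\le(b_p\sqrt k)^{pk}$ by
H\"older's inequality. Thus
\begin{equation}\label{venn}
 \E|D_k(u)|^p=\sum_{\mathbf n}\gamma(\mathbf n)\,[y^{\mathbf n}]
 \prod_j\Bigl(1+\sum_\Gamma y_\Gamma\prod_{b\in\Gamma}u_j^{(b)}\Bigr),
\end{equation}
where $[y^{\mathbf n}]$ extracts the coefficient of
$\prod_\Gamma y_\Gamma^{n_\Gamma}$. The sum has at most $(k+1)^{2^p}\le C^k$
terms, and each of them satisfies $\sum_\Gamma|\Gamma|n_\Gamma=pk$.

By Cauchy's estimate on the torus $|y_\Gamma|=t^{|\Gamma|}$, each coefficient
is at most $t^{-pk}$ times the maximum modulus of the product. With
$r=t|u_j|$, the modulus of the $j$th factor is bounded by each of
\[
 (1+r)^p\qquad\text{and}\qquad
 \exp\Bigl(\re\sum_{b=1}^py_{\{b\}}u_j^{(b)}+Cr^2\Bigr).
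\]
For $r\le1$ the second bound follows from $|1+z|\le e^{\re z+|z|^2/2}$, and
for $r\ge1$ it follows from the first. We use the first bound for
$j\in\mathcal I$ and the second for $j\notin\mathcal I$, and take the $p$th
root.
\end{proof}

The lemma suggests treating the sum of the $u_j$ as a separate variable. Let
$\cB=\ell^2\times\C$, with norm $\|(u,s)\|_\cB=\|u\|_2+|s|$. We identify a
vector $u$ of finite support with $(u,\sum_ju_j)\in\cB$. Let $\pi_l(u,s)$ be
the vector with entries
\[
 u_j+\frac{s-u_1-\dots-u_l}l\quad(j\le l),\qquad 0\quad(j>l).
\]
The linear maps $\pi_l$ are uniformly bounded on $\cB$. Since
$u_1+\dots+u_l=o(\sqrt l)$ for $u\in\ell^2$, they converge to the identity
pointwise, and hence uniformly on compact sets. In particular,
$\mathcal K\cup\bigcup_l\pi_l\mathcal K$ is compact whenever $\mathcal K$ is.

\begin{lemma}\label{cont}
Let $Y$ be admissible.
\begin{itemize}
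\item[(a)] For compact $\mathcal K\subset\cB$, the map $u\mapsto D(u)\in L^2$
is uniformly continuous on the vectors of finite support in $\mathcal K$. Its
modulus of continuity depends only on $\mathcal K$ and $b_2$.
\item[(b)] If $\|u\|_\cB\le c$, then $\|D(u)-1\|_{L^2}\le C\|u\|_\cB$. The
constants depend only on $b_2$.
\end{itemize}
\end{lemma}

\begin{proof}
Given $\delta>0$, choose $l$ with $\sum_{j>l}|u_j|^2\le\delta^2$ on
$\mathcal K$. Lemma \ref{key} with $\mathcal I=[l]$ and $t=\sqrt k/\delta$
gives $\|D_k(u)\|_{L^2}\le(C\delta)^ke^{C'\sqrt k}$, where $C$ depends only on
$b_2$ and $C'$ only on $\mathcal K$ and $\delta$. Taking $\delta$ small, we
see that $\sum_kD_k$ converges uniformly on $\mathcal K$. It remains to treat
a fixed $k$.

Formula \eqref{venn} with $p=2$, $u^{(1)}=u$ and $u^{(2)}=\bar v$ computes
$\E D_k(u)\overline{D_k(v)}$. Expand the logarithm of the product as a formal
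power series in $y$. This shows that the expectation is a polynomial, of
bounded degree and with bounded coefficients, in the sums
$\sum_ju_j^b\bar v_j^{b'}$ with $1\le b+b'\le2k$. These sums are Lipschitz on
bounded subsets of $\cB\times\cB$. Hence
$\|D_k(u)-D_k(v)\|_{L^2}^2\le C_{k,\mathcal K}\|u-v\|_\cB$, which proves (a).

For (b), take $\mathcal I=\emptyset$ and $t=\sqrt k/\|u\|_\cB$. This gives
$\|D_k(u)\|_{L^2}\le(C\|u\|_\cB)^k$.
\end{proof}

We shall compare $\PP^M$ with decoupled measures. For a real polynomial $q$,
let $\Q_q$ be the probability measure on $\Omega_M$ with density proportional
to
\begin{equation}\label{Q}
 |\det(H-E-i/N)|^{2n}\,e^{-N\tr V(H)-\tr q(H)}\;e^{-N\tr U(A)},
\end{equation}
and let $\E_q$ be its expectation. Under $\Q_q$ the variables $\lambda$, $a$
and $\Theta$ are independent, and $\Theta$ is Haar distributed. We use the
following known facts.

\begin{itemize}
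\item[(F1)] The empirical measures of $\lambda$ and $a$ converge in
probability to the two equilibrium measures \cite{Joh,PS}. Deviations have
probability $e^{-cN^2}$, so the determinant in \eqref{Q}, which is
$e^{O(N\log N)}$, does not affect this. Moreover $\int V'\rho=0$,
$\int xV'\rho=1$, and
\[
 \int\frac{V'(x)-V'(E)}{x-E}\,\rho(x)\,dx=\frac{V'(E)^2}4+\pi^2\rho(E)^2 .
\]
\item[(F2)] Let $K_N$ be the correlation kernel of the $N$-point Hermitian
ensemble with weight $e^{-NV-q}$ on $[-M,M]$. Then
$N^{-1}K_N(E+x/N,E+y/N)$ converges to
$\sin(\pi\rho(E)(x-y))/(\pi(x-y))$, locally uniformly in real $x,y$. This is
\cite[Theorem 1.1]{LL} together with the asymptotics of the Christoffel
function \cite{Tot}.
\item[(F3)] For a Hermitian ensemble with any weight on $[-M,M]$ and a real
polynomial $f$,
\[
 \E\,e^{\tr f-\E\tr f}\le\exp\bigl(\tfrac12M^2\max_{[-M,M]}|f'|^2\bigr).
\]
Indeed, the variance is $\frac12\iint(f(x)-f(y))^2K_N(x,y)^2dx\,dy$, which is
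at most $M^2\max|f'|^2$ by the Christoffel--Darboux formula, see \cite{PS}.
This holds for every weight, so it bounds the second derivative of
$t\mapsto\log\E e^{t\tr f}$.
\item[(F4)] If a real function $F$ of a Haar unitary is $\ell$-Lipschitz for
the Hilbert--Schmidt metric, then $\E e^{t(F-\E F)}\le e^{Ct^2\ell^2/N}$ for
all real $t$ \cite{MM}.
\item[(F5)] For a word $w$ of length at most $d$, the average of
$N^{-1}\tr w(H,A)$ over $\Theta$ is a polynomial in $N^{-1}\tr H^l$ and
$N^{-1}\tr A^l$, $l\le d$. Its degree and coefficients are bounded in $N$.
This follows from the Weingarten formula \cite{Col}.
\end{itemize}

We begin with the anti-Hermitian part. Let $B^\infty$ be an infinite GUE
matrix with $\E|B^\infty_{jl}|^2=\hat\alpha^2/4$. The convergence in the next
lemma is classical, see \cite{OV}.

\begin{lemma}\label{B}
Under $\Q_q$, the block $B_{[l]}$ converges in law to $B^\infty_{[l]}$ for
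every $l$. The matrix $iB+i-\xi$ is admissible, uniformly in $N$ and for
bounded $\xi$. It is also admissible when $B$ is replaced by $B^\infty$ or by
$0$.
\end{lemma}

\begin{proof}
Write $B=B^\circ+\ep\tr A$ with $B^\circ$ traceless, and let
$a_j^\circ=a_j-N^{-1}\tr A$. Since $U$ is even, $\E_q\tr A=0$. Hence
$\|\tr A\|_{L^r}\le C\sqrt r$ for $r\ge1$, by (F3).

The first $l$ rows of $\Theta$ have the law of $(gg^\dagger)^{-1/2}g$, where
$g$ is an $l\times N$ standard complex Gaussian matrix with columns $g_j$. As
$gg^\dagger/N\to1$, the block $B^\circ_{[l]}$ has the same limit as
$\ep\sum_ja_j^\circ(g_jg_j^\dagger-1)$. By (F1),
$\ep^2\sum_j(a_j^\circ)^2\to\alpha^2\kappa/4$ in probability. The central
limit theorem, applied conditionally on $a$, gives the first claim.

Given $a$, each entry of $B^\circ$ has second moment at most
$\tr(B^\circ)^2/(N^2-1)\le C$. Also $\|B^\circ_{[k]}\|_2$ is a
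$C\sqrt N$-Lipschitz function of $\Theta$. By (F4), the $L^r$ norm of
$\|B_{[k]}\|_2$ is thus at most $C(k+\sqrt{kr})$. The same bound holds for
$B^\infty$. Now take $r=pk$ and use
$|\det Y_{[k]}|\le(\|Y_{[k]}\|_2/\sqrt k)^k$.
\end{proof}

For the Hermitian part we need the microscopic resolvent and its expected
value at large distance,
\[
 m(\xi)=\sum_j\frac1{x_j-\xi},\qquad m_*=-\frac{V'(E)}2+i\pi\rho(E).
\]
We estimate it by loop equations for its moments, following the method of
\cite{BMP}.

\begin{lemma}\label{loop}
For $\eta\ge1$ and $\theta\ge0$,
\begin{equation}\label{mbounds}
 \E_q\,e^{\theta|m(i\eta)|}\le Ce^{C\theta+C\theta^2/\eta^2},\qquad
 \limsup_{N\to\infty}\E_q|m(i\eta)-m_*|^2\le C\eta^{-1/2}.
\end{equation}
\end{lemma}

\begin{proof}
Since $|m(i\eta)|\le N/\eta$, we may assume $\eta\le N$. Put $z=E+i\eta/N$,
$m=m(i\eta)$ and $V_N=V+q/N$. The function
\[
 h(\lambda)=\frac1{\lambda-z}-\frac{\lambda+z}{M^2-z^2}
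\]
vanishes at $\pm M$ and satisfies $|h(\lambda_j)|\le CN/|x_j-i\eta|$. For a
smooth symmetric function $F$ of the $\lambda_j$, integration by parts along
$\sum_jh(\lambda_j)\partial_{\lambda_j}$ gives
\begin{equation}\label{loopeq}
 \E_q\bigl[F\,(m^2+V_N'(z)m+c_N-\mathcal E)\bigr]
 =\frac1{N^2}\,\E_q\sum_jh(\lambda_j)\,\partial_{\lambda_j}F ,
\end{equation}
where
\[
 c_N=\frac1N\sum_j\Bigl[\frac{V_N'(\lambda_j)-V_N'(z)}{\lambda_j-z}
 +\frac{1-(\lambda_j+z)V_N'(\lambda_j)}{M^2-z^2}\Bigr],\qquad
 \mathcal E=\frac{2n}N\sum_j\frac{h(\lambda_j)\,x_j}{x_j^2+1}.
\]
The quantity $c_N$ is bounded. From $\sum_j|x_j-i\eta|^{-2}=\im m/\eta$ we get
\begin{equation}\label{err}
 |\mathcal E|\le C\Bigl(\frac{|m|\,|m(i)|}\eta\Bigr)^{1/2},\qquad
 \frac1{N^2}\sum_j|h(\lambda_j)\,\partial_{\lambda_j}m|\le\frac{C|m|}{\eta^2}.
\end{equation}
Choose $F=\bar m^2|m|^{p-4}$ with $p\ge4$ even. By H\"older's inequality,
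\[
 \|m\|_{L^p}^2\le C\Bigl(1+\|m\|_{L^p}+\frac{\|m(i)\|_{L^p}}\eta
 +\frac p{\eta^2}\Bigr),
\]
with $C$ independent of $p$ and $\eta$. At $\eta=1$ this gives
$\|m(i)\|_{L^p}\le C\sqrt p$. Inserting this back we obtain
$\|m\|_{L^p}\le C(1+\sqrt p/\eta)$, which implies the first bound.

For fixed $\eta$, (F1) shows that $c_N\to|m_*|^2$ in probability. Choose for
$F$ the complex conjugate of $(m-m_*)(m-\bar m_*)=m^2+V'(E)m+|m_*|^2$. Then
\eqref{loopeq}, \eqref{err} and the moment bounds give
$\limsup_N\E_q|F|^2\le C\eta^{-1/2}$. Since $\im m>0$, we have
$|m-\bar m_*|\ge\pi\rho(E)$. The second bound follows.
\end{proof}

We shall use the lemma through three elementary inequalities, valid for
$t\ge1$:
\begin{equation}\label{three}
 \#\{j:|x_j|\le t\}\le2t|m(it)|,\quad
 \sum_{|x_j|>t}|u_j|^2\le\frac{2|m(it)|}t,\quad
 \Bigl|\sum_{|x_j|>t}u_j\Bigr|\le3|m(it)| .
\end{equation}
They follow by termwise comparison with $\im m(it)=\sum_jt/(x_j^2+t^2)$. For
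the third, the comparison gives $|m(it)-\sum_{|x_j|>t}u_j|\le2\im m(it)$.

\begin{lemma}\label{mom}
For every $p$, the moment $\E_q|G_N(\xi)|^p$ is bounded, uniformly in $N$ and
for bounded $\xi$. This remains true if $B$ is replaced by $0$ in \eqref{GN}.
\end{lemma}

\begin{proof}
Condition on $\lambda$ and apply Lemma \ref{key} with $t=k^{2/3}$ and
$\mathcal I=\{j:|x_j|\le t\}$. By \eqref{three} and $|u_j|\le1$, the right
hand side of \eqref{keybound} is at most
$(Ck^{-1/6})^k\exp(Ct\log(1+t)\,|m(it)|)$. Averaging its $p$th power with
Lemma \ref{loop} gives
\[
 \|D_k(u)\|_{L^p(\Q_q)}\le(Ck^{-1/6})^k\exp\bigl(Ck^{2/3}\log(1+k)\bigr).
\]
This is summable in $k$.
\end{proof}

\begin{lemma}\label{herm}
Under $\Q_q$, the pair $(u,s)$ converges in law in $\cB$. The limit law
$\mathcal L$ depends only on $n$, $\rho(E)$ and $V'(E)$. Under $\mathcal L$,
almost surely, all $u_j$ are non-zero, $\im s=\sum_j\im u_j$, and the positive
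and negative parts of $\sum_j\re u_j$ both diverge.
\end{lemma}

\begin{proof}
We have $s=m(i)$, $\im u_j=|u_j|^2$ and $\im s=\|u\|_2^2$. By Lemma
\ref{loop}, \eqref{three} and the ordering of the $x_j$, the tail
$\sum_{j>l}|u_j|^2$ tends to zero in probability as $l\to\infty$, uniformly in
$N$. Hence $(u,s)$ is tight. In a subsequential limit the two identities for
the imaginary parts persist, and $u_j=1/(x_j-i)$ with
$x_j\in\mathbb R\cup\{\infty\}$. On this closed set of pairs
\[
 m(i\eta)=s+\sum_j\frac{i(\eta-1)}{(x_j-i\eta)(x_j-i)}
\]
is a continuous function of $(u,s)$. By Lemma \ref{loop}, every subsequential
limit therefore satisfies
\begin{equation}\label{sformula}
 s=m_*-\lim_{\eta\to\infty}\sum_j\frac{i(\eta-1)}{(x_j-i\eta)(x_j-i)}
 \qquad\text{in probability.}
\end{equation}

Consider two subsequential limits, possibly from different models with the
same $n$, $\rho(E)$ and $V'(E)$. Choose distinct reals $t_1,\dots,t_n$ which,
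under both limits, are almost surely not among the $x_j$. Put
\[
 F(u,s)=\prod_{f=1}^n\Bigl|e^{(i-t_f)s}\prod_j\bigl(1+(i-t_f)u_j\bigr)
 e^{-(i-t_f)u_j}\Bigr|^2 .
\]
This function is continuous, and it is almost surely positive under both
limits. At finite $N$ it equals $\prod_{f,j}(x_j-t_f)^2/(x_j^2+1)$, and it is
uniformly integrable by Lemma \ref{mom}. Reweighting by $F$ thus commutes with
the passage to the limit.

The reweighted ensemble has the weight
$e^{-NV-q}\prod_f(\lambda-E-t_f/N)^2$. Absorbing the product into the
Vandermonde determinant shows that it is the $(N+n)$-point ensemble with
weight $e^{-(N+n)V-(q-nV)}$, conditioned to have points at $E+t_f/N$, with
these points removed. Its kernel is the Schur complement of the unconditioned
kernel at these points. By (F2) it converges locally uniformly to the same
Schur complement of the sine kernel. So after reweighting, the points $x_j$
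form the same determinantal process in both limits. They determine $u$, and
they determine $s$ by \eqref{sformula}. The reweighted limits therefore agree.
Since $F>0$ almost surely, the limits themselves agree.

The determinantal process just found has a Hermitian kernel, and its intensity
is bounded and tends to $\rho(E)$ at infinity. Hence $\sum_{1<x_j<r}1/x_j$ has
diverging mean and bounded variance as $r\to\infty$, and so it diverges almost
surely. The same holds on the negative axis. This gives the remaining claims.
\end{proof}

We can now define the limiting function. Let $(u,s)$ have law $\mathcal L$,
independently of $B^\infty$, and put
\begin{equation}\label{G}
 G(\xi)=\lim_{l\to\infty}\det\bigl(1+\pi_l(u,s)\,(iB^\infty+i-\xi)\bigr).
\end{equation}
Given $(u,s)$, the limit exists in $L^2$, uniformly for bounded $\xi$, by
Lemmas \ref{cont} and \ref{B}. By the mean value inequality it also exists in
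probability in the space of entire functions, with the topology of locally
uniform convergence. The law of $G$ depends only on $n$, $\rho(E)$, $V'(E)$
and $\hat\alpha$.

\begin{lemma}\label{nonzero}
For each fixed $\xi$ we have $G(\xi)\ne0$ almost surely.
\end{lemma}

\begin{proof}
Condition on $(u,s)$ and let $\delta>0$ be small. There is a finite set $I$
with $\sum_{j\notin I}|u_j|^2<\delta^2$ and $|s-\sum_{j\in I}u_j|<\delta$.
Indeed, by Lemma \ref{herm} we may take a long initial segment and then add
indices to adjust the real part.

Let $v=\pi_l(u,s)$. The determinant $D(v)$ in \eqref{G} is affine in each of
the variables $B^\infty_{jj}$, $j\in I$, with coefficients that depend only on
the other entries. These variables are independent and Gaussian, so every
coefficient converges in $L^2$ as $l\to\infty$. The coefficient of
$\prod_{j\in I}B^\infty_{jj}$ is $D(v\mathbf 1_{I^c})\prod_{j\in I}(iv_j)$.
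For large $l$ we have $\|v\mathbf 1_{I^c}\|_\cB<2\delta$. By Lemma
\ref{cont}(b), the limit of this coefficient vanishes with probability at most
$C\delta^2$. A non-zero polynomial in independent Gaussians is almost surely
non-zero. Hence $G(\xi)=0$ has probability at most $C\delta^2$, and $\delta$
is arbitrary.
\end{proof}

It remains to restore the coupling between $H$ and $A$. If we expand the trace
of a word $w$ in powers of $\ep$, the linear term is an integer multiple of
$i\ep\tr(H^{|w|-1}A)$. It is purely imaginary and cancels in
$\tr(w+w^\dagger)$. By (A1) and \eqref{J} we therefore have
\begin{equation}\label{T}
 T:=N\tr W(J,\Jd)-N\tr V(H)=\tr Q_N(H,A),
\end{equation}
where $Q_N$ is a non-commutative polynomial of degree at most $d$ with bounded
coefficients. The real variable $T$ is of order $N$, and in general its
fluctuations do not tend to zero. We absorb its effect on $\lambda$ into the
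polynomial $q$. Recenterings of a similar kind are used in \cite{GV,ACV}.

\begin{lemma}\label{mixed}
Every sequence of values of $N$ has a subsequence for which there is a real
polynomial $q$ with the following properties. The density
\[
 \omega_N=\frac{e^{-T+\tr q(H)}}{\E_q\,e^{-T+\tr q(H)}}
\]
is bounded in every $L^p(\Q_q)$, $p<\infty$, and
$\E_q[\omega_N\,|\,\lambda]\to1$ in $L^1$. Also $d\Q_q/d\Q_0$ is bounded in
every $L^p(\Q_0)$, $p<\infty$.
\end{lemma}

\begin{proof}
Write $T=\bar T+T^\circ$, where $\bar T(\lambda,a)$ is the average over
$\Theta$. The gradient of $T$ with respect to $\Theta$ is given by a
polynomial in $H$ and $A$ with bounded coefficients. Its Hilbert--Schmidt norm
is at most $C\sqrt N$, so (F4) gives
$\E[e^{tT^\circ}|\lambda,a]\le e^{Ct^2}$. In particular
\[
 \Lambda(\lambda,a)=\E[e^{-T^\circ}|\lambda,a]\in[1,C].
\]
Suppose that $\|\lambda-\lambda'\|_2+\|a-a'\|_2\le\delta\sqrt N$. Then the two
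gradients differ by at most $C\delta\sqrt N$. By (F4) the two variables
$T^\circ$ differ by at most $C\delta$ in $L^2$, and so
$|\Lambda(\lambda,a)-\Lambda(\lambda',a')|\le C\delta$. The function $\Lambda$
is symmetric in the $\lambda_j$ and in the $a_j$. Let $\Lambda_N$ be its value
at the quantiles of the two equilibrium measures. By (F1),
$\Lambda-\Lambda_N\to0$ in probability under every $\Q_q$.

Let $X$ be the vector of the traces $\tr H^l$ and $\tr A^l$, $l\le d$,
centered under $\Q_0$. We have $|X|\le CN$, and by (F3) every exponential
moment of $|X|$ is bounded under $\Q_0$. By (F5) and Taylor's formula,
\[
 \bar T=\text{const}+\tr q_N(H)+X_A+O(|X|^2/N).
\]
Here $q_N$ is a real polynomial of degree at most $d$ with bounded
coefficients, and $X_A$ is a linear combination of the centered traces of $A$
with bounded coefficients. Pass to a subsequence with $q_N\to q$. By Jensen's
inequality $d\Q_q/d\Q_0\le e^{C|X|}$. This proves the last claim, and it shows
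that $|X|$ has bounded exponential moments under $\Q_q$ as well.

Now $\omega_N$ is proportional to $e^{-X_A-T^\circ-\delta_N}$, where
$|\delta_N|\le C|X|$ and $\delta_N\to0$ in probability. This variable and its
inverse are bounded in every $L^p(\Q_q)$. Its conditional expectation given
$(\lambda,a)$ is $\Lambda_Ne^{-X_A}+o(1)$ in $L^1$. Since $a$ is independent
of $\lambda$, the lemma follows.
\end{proof}

\begin{proposition}\label{prop}
Under $\PP^M$, the entire function $G_N$ converges in law. The limit is the
law of $G$, reweighted by $\prod_f|G(\zeta_f)|^2$ and normalized. Moreover
$d\PP^M/d\Q_0$ is bounded in $L^2(\Q_0)$, and
\begin{equation}\label{lower}
 \E_0\Bigl[e^{-T}\prod_f|G_N(\zeta_f)|^2\Bigr]\ge c\,\E_0\,e^{-T}\ge e^{-CN}.
\end{equation}
\end{proposition}

\begin{proof}
It suffices to argue along a subsequence as in Lemma \ref{mixed}. By
\eqref{mu}, \eqref{Q} and \eqref{T},
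\begin{equation}\label{factor}
 d\PP^M\ \propto\ \prod_f|G_N(\zeta_f)|^2\;\omega_N\,d\Q_q .
\end{equation}

We first show that under $\omega_N\Q_q$ the variables $(u,s)$ and $B_{[l]}$
converge jointly to independent variables with laws $\mathcal L$ and that of
$B^\infty_{[l]}$. Let $\phi=\phi(u,s)$ and $\psi$ be bounded continuous
functions. Let $I_1=[l],I_2,\dots,I_r$ be consecutive blocks of $l$ indices,
and let $\Pi$ be the permutation matrix exchanging $I_1$ and $I_b$. The
substitution $A\to\Pi A\Pi$ preserves $\Q_q$. By unitary invariance and
\eqref{T},
\[
 |T(H,\Pi A\Pi)-T(H,A)|=|T(\Pi H\Pi,A)-T(H,A)|
 \le C\tr|\Pi H\Pi-H|\le Cl\,|\lambda_{rl}-E| .
\]
The right hand side is bounded, and it tends to zero in probability by (F1).
Averaging over $b$ we obtain
\[
 \E_q[\omega_N\,\phi\,\psi(B_{[l]})]
 =\E_q\Bigl[\omega_N\,\phi\,\frac1r\sum_{b=1}^r\psi(B_{I_b})\Bigr]+o(1).
\]
By Lemma \ref{B} the blocks $B_{I_b}$ are asymptotically independent under
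$\Q_q$. The average over $b$ is therefore within $Cr^{-1/2}+o(1)$ of
$\E\psi(B^\infty_{[l]})$ in $L^2(\Q_q)$. By Lemmas \ref{herm} and \ref{mixed},
$\omega_N$ is bounded in $L^2$ and
$\E_q[\omega_N\phi]\to\int\phi\,d\mathcal L$. Letting $N\to\infty$ and then
$r\to\infty$ proves the joint convergence.

Consequently, for each $l$, the function $\det(1+\pi_l(u,s)Y)$ converges in
law under $\omega_N\Q_q$ to the $l$th approximation in \eqref{G}. Next,
restrict $(u,s)$ to a compact set of $\Q_q$-probability close to one,
condition on $\lambda$, and apply Lemma \ref{cont}(a). This shows that
$G_N-\det(1+\pi_l(u,s)Y)$ tends to zero in $\Q_q$-probability as $l\to\infty$,
locally uniformly in $\xi$ and uniformly in $N\ge l$. As $\omega_N$ is bounded
in $L^2$, the same holds under $\omega_N\Q_q$. Hence $G_N\to G$ in law under
$\omega_N\Q_q$.

By Lemmas \ref{mom} and \ref{mixed}, the product in \eqref{factor} has bounded
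moments of all orders under $\omega_N\Q_q$. Its expectation thus tends to
$\E\prod_f|G(\zeta_f)|^2$, which is positive by Lemma \ref{nonzero}. This
proves the convergence under $\PP^M$. The $L^2$ bound follows from H\"older's
inequality. Finally \eqref{lower} holds because $\omega_N\Q_q$ is proportional
to $e^{-T}\Q_0$ and $|T|\le CN$.
\end{proof}

\section{Universality of all correlation functions}\label{uni}

We first return from $\Omega_M$ to the domain $\|J\|\le L$. Let
$\langle\cdot\rangle$ denote the average with respect to
$e^{-N\tr V(H)-N\tr U(A)}dH\,dA$ without any cut-off, and let $\mathcal Z^0$
be the total mass of this measure. The standard bound on the one-point
function outside a large interval \cite{Joh,PS} gives a constant $M_1$ such
that
\begin{equation}\label{tail}
 \langle\mathbf 1_{\|H\|>r}\rangle\le e^{-cNr^d},\qquad
 \langle\mathbf 1_{\|A\|>r}\rangle\le e^{-cNr^2}\qquad(r\ge M_1).
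\end{equation}
We take $M_1$ so large that Section \ref{char} applies with $M=M_1$.

\begin{lemma}\label{cut}
There is a constant $M_0\ge M_1$, depending only on $V,U,E,n$, with the
following property. Let $L<\infty$, or let $W$ be confining and $L\le\infty$.
Then for every fixed $p$ and all large $N$,
\begin{equation}\label{cutbound}
 \int_{\{\|J\|\le L+1\}\setminus\Omega_{M_0}}(N+\|J\|)^p\,d\mu
 \le e^{-N/4}\mu(\Omega_{M_0}).
\end{equation}
\end{lemma}

\begin{proof}
Since $|\det(H-E-i)|\ge1$, we have
\[
 \frac1N\log|\det(H-E-i/N)|\ge-\int_{1/N}^1\im m(iNy)\,dy .
\]
Lemma \ref{loop} with $n=0$, $q=0$ and $M=M_1$, together with Jensen's
inequality, gives
\begin{equation}\label{detlower}
 \bigl\langle|\det(H-E-i/N)|^{2n}\,\mathbf 1_{\Omega_{M_1}}\bigr\rangle
 \ge e^{-C_0N}.
\end{equation}
By \eqref{tail} we can choose $M_0$ such that
\[
 e^{C_0N}\bigl\langle(\|H\|+|E|+1)^{2nN}\,\mathbf 1_{\Omega_{M_0}^c}
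 \bigr\rangle\le e^{-N}.
\]
For any fixed $M\ge M_0$, the measure $\Q_0$ on $\Omega_M$ then gives mass at
most $e^{-N}$ to $\Omega_M\setminus\Omega_{M_0}$. By Proposition \ref{prop}
and \eqref{detlower},
\begin{equation}\label{two}
 \mu(\Omega_M\setminus\Omega_{M_0})\le C_Me^{-N/2}\mu(\Omega_{M_0}),\qquad
 \mu(\Omega_{M_0})\ge e^{-CN}\mathcal Z^0 .
\end{equation}
It remains to treat the part of \eqref{cutbound} outside $\Omega_M$, for one
large $M$. The constants below may depend on $L$ and $p$, but not on $M$.

On $\{\|J\|\le L+1\}$ we have $S\ge c\tr(H^2+A^2)-CN$. The product of
$(N+\|J\|)^p$ and the mass terms is at most $e^{CN(1+\|J\|)}$. By Jensen's
inequality, $\mathcal Z^0\ge e^{-CN^2}\int e^{-N\tr(H^2+A^2)}dH\,dA$. So for a
large constant $C_1$, the region $\tr(H^2+A^2)>C_1N$ contributes at most
$e^{-N^2}\mathcal Z^0$.

In the complementary region $\|\ep A\|_2\le C$. Each term of $T/N$ either
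contains at least two factors $\ep A$, or has the form $O(1/N)\tr H^l$ with
$l\le d$. Hence $|T|\le CN(1+\|H\|)^{d-2}$. By \eqref{tail} and the
Cauchy--Schwarz inequality, the part of this region outside $\Omega_M$
contributes at most
\[
 \mathcal Z^0\bigl\langle e^{CN(1+\|H\|)^{d-1}}\mathbf 1_{\Omega_M^c}
 \bigr\rangle\le\mathcal Z^0e^{(C-cM^2)N}.
\]
For large $M$ this and \eqref{two} prove the lemma.
\end{proof}

We set $L_0=M_0+3$ and take $L$ as in the Theorem. Then
$\Omega_{M_0+2}\subset\{\|J\|\le L\}$ for large $N$. By Lemma \ref{cut}, the
measures $\PP$ and $\PP^{M_0}$ differ by at most $e^{-N/4}$ in total
variation. So $G_N$ has the limit of Proposition \ref{prop} under $\PP$ too.
By Lemma \ref{nonzero} the limit is almost surely not the zero function.
Hurwitz's theorem now shows that the points $\xi_j=N(z_j-E)$ converge in law
to its zeros.

To pass to correlation functions we use the Schur form \eqref{schur}. Let
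$J\in\Omega_{M_0+1}$ be upper triangular, and let $\Xi$ be diagonal with
$\|\Xi\|\le N\ep$. Adding $\Xi/N$ to $J$ adds $\re\Xi/N$ to $H$ and
$\im\Xi/(N\ep)$ to $A$, so the matrix stays in $\Omega_{M_0+2}$. The Hessian
of $NS(J+\Xi/N)$ in $\Xi$ is bounded by $CN(N^{-2}+(N\ep)^{-2})\le C$. The
linear Taylor term may be large, but it is the real part of a complex linear
function of $\Xi$. Therefore
\begin{equation}\label{hol}
 e^{-NS(J+\Xi/N)}=|e^{\ell(\Xi)}|^2e^{-\theta(\Xi)},\qquad
 |\theta(\Xi)|\le C\|\Xi\|_2^2,\qquad \|\nabla\theta(\Xi)\|_2\le C\|\Xi\|_2,
\end{equation}
with $\ell$ complex affine. Up to the factor $e^{-\theta}$, the density $P$ is
thus the squared modulus of an entire function of $\Xi$.

Let $\nu(r)$ be the number of $j$ with $|\xi_j|\le r$. The next proof adapts
Thoma's averaging argument for Coulomb gases, including his iteration over
scales \cite{Tho}.

\begin{lemma}\label{crowd}
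For each $r$, all moments of $\nu(r)$ under $\PP$ are bounded in $N$.
\end{lemma}

\begin{proof}
We claim that there is a constant $C_2$ such that, for $r\ge1$ and integers
$l\ge C_2r^2$,
\begin{equation}\label{step}
 \PP\bigl(J\in\Omega_{M_0},\ \nu(r)\ge l,\ \nu(4r)<16l\bigr)\le e^{-l}.
\end{equation}
We may assume $l\le N$, and then $3r\le N\ep$ if $C_2$ is large. For a set $I$
of $l$ indices, define the following events in the coordinates $(Z,R)$:
\begin{align*}
 \mathcal A_I&=\{Z+R\in\Omega_{M_0},\ |\xi_j|\le r\text{ for }j\in I,\
 \nu(4r)<16l\},\\
 \mathcal A_I'&=\{|\xi_j|\le4r\text{ for }j\in I,\ \nu(4r)<16l\}.
\end{align*}
For $t\in\C$, let $\Phi_t$ multiply $\xi_j$ by $t$ for $j\in I$ and fix all
other coordinates. For $y\in\mathcal A_I$ and $|t-1|\le3$, formulas
\eqref{schur} and \eqref{hol} give
\[
 P(\Phi_ty)=|t|^{l(l-1)}\,|f(t)|^2e^{-\theta(t)},
\]
with $f$ entire, $\theta(1)=0$ and $|\theta(t)|\le Clr^2$. On the circle
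$|t-1|=3$ we have $2\le|t|\le4$. Since $|f|^2$ is subharmonic, $P(y)$ is at
most $2^{-l(l-1)}e^{Clr^2}$ times the average of $P(\Phi_ty)$ over this
circle. For these $t$, the map $\Phi_t$ expands volume and sends
$\mathcal A_I$ into $\mathcal A_I'$. Thus
\[
 \PP(\mathcal A_I)\le2^{-l(l-1)}e^{Clr^2}\,\PP(\mathcal A_I').
\]
Each configuration lies in at most $2^{16l}$ of the sets $\mathcal A_I'$.
Summing over $I$ gives \eqref{step} for large $C_2$.

If $\nu(r)\ge l$, there is a largest $b\ge0$ with $\nu(4^br)\ge16^bl$.
Applying \eqref{step} to each pair $(4^br,16^bl)$ gives
$\PP(J\in\Omega_{M_0},\ \nu(r)\ge l)\le2e^{-l}$ for $l\ge C_2r^2$. The
complement of $\Omega_{M_0}$ has probability at most $e^{-N/4}$, and
$\nu(r)\le N$ always.
\end{proof}

Convergence in law and Lemma \ref{crowd} imply that the rescaled correlation
functions
\[
 \rho_N(\xi)=N^{-2k}R_N(E+\xi_1/N,\dots,E+\xi_k/N)
\]
converge vaguely, as measures on $\C^k$.

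\begin{lemma}\label{equi}
The functions $\rho_N$ converge locally uniformly to a continuous function.
\end{lemma}

\begin{proof}
Let $\mathcal D_r\subset\C^k$ be the polydisc of radius $r$. Write
$y=(z_{k+1},\dots,z_N,R)$ for the integration variables in \eqref{Rk}, and
$P(\xi,y)$ for the density. Call $y$ good if the matrix $Z+R$ with
$z_1=\dots=z_k=E$ lies in $\Omega_{M_0+1}$.

For good $y$ and $\xi\in\mathcal D_r$, formula \eqref{hol} and Cauchy's
estimates give
\[
 P(\xi,y)+|\nabla_\xi P(\xi,y)|
 \le C\int_{\mathcal D_{r+1}}P(\xi',y)\,d^{2k}\xi' .
\]
So the contribution of the good $y$ to $\rho_N$, as well as its gradient, is
bounded on $\mathcal D_r$ by $C\,\E\nu(r+1)^k\le C$.

If $y$ is not good, all the matrices with $\xi'\in\mathcal D_{r+1}$ lie
outside $\Omega_{M_0}$. The gradient of $NS$ in $\xi$ is bounded by a power of
$N+\|J\|$. Hence $NS$ and $\|J\|$ vary by at most $1$ on a polydisc of radius
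$(N+\|J\|)^{-C}$ around $\xi$. Apply the mean value inequality on this
polydisc to the polynomial factors in \eqref{schur}, and integrate over $y$.
The contribution of these $y$ to $\rho_N(\xi)$ is then at most
$CN^k/\mu(\Omega_{M_0})$ times the integral in \eqref{cutbound}, for a
suitable $p$. It tends to zero uniformly on $\mathcal D_r$.

The claim follows from the Arzel\`a--Ascoli theorem and the vague convergence.
\end{proof}

\begin{proof}[Proof of the Theorem]
We have shown that $\rho_N$ converges locally uniformly for every convergent
sequence of masses. The limit depends only on the limiting masses and on $n$,
$\rho(E)$, $V'(E)$ and $\hat\alpha$. Since the sequence of masses was
arbitrary, the limit is jointly continuous in $(\xi,\zeta)$, and the
convergence is locally uniform in both. It remains to compute the limit for
distinct masses in one model with the same parameters.

We choose a Gaussian model. Put
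\[
 N'=N+n,\qquad E'=\frac{V'(E)}{|m_*|}\in(-2,2),\qquad
 \tau=1-\frac{\hat\alpha^2|m_*|^2}{2N'},
\]
and take $L=\infty$ together with
\[
 \ep^2=\frac{N(1-\tau)}{2N'|m_*|^2},\qquad U(x)=\frac{x^2}2,\qquad
 W=\frac{N'}{N(1+\tau)}\bigl(E'+|m_*|(H-E)\bigr)^2 .
\]
As $H=(J+\Jd)/2$, this model satisfies (A1)--(A3) and \eqref{conf}. It has
$\kappa=1$ and $4N\ep^2\to\hat\alpha^2$. Its Hermitian potential has
derivative $|m_*|E'=V'(E)$ at $E$, and its density there is
$|m_*|\sqrt{4-E'^2}/(2\pi)=\rho(E)$. So all the parameters agree.

In the variable $z'=E'+|m_*|(z-E)$, the eigenvalues of this model have the
weight
\[
 \exp\Bigl[-N'\Bigl(\frac{(\re z')^2}{1+\tau}
 +\frac{(\im z')^2}{1-\tau}\Bigr)\Bigr]
\]
times the mass terms. This is the weight of the elliptic Ginibre ensemble of
size $N'$. Let $R^{\rm ell}_{N'}$ denote the correlation functions of that
ensemble in the variable $z$. As in \cite{A01,A02}, absorbing the masses into
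the Vandermonde determinant gives the exact relation
\begin{equation}\label{ratio}
 R_N(z_1,\dots,z_k)=
 \frac{R^{\rm ell}_{N'}(z_1,\dots,z_k,E+\zeta_1/N,\dots,E+\zeta_n/N)}
 {R^{\rm ell}_{N'}(E+\zeta_1/N,\dots,E+\zeta_n/N)} .
\end{equation}
We now use \cite[Theorem 3(b)]{ACV} for the unconstrained ensemble
($\gamma=0$ there), at the point $E'$ and with its parameter $\alpha$ equal to
$\hat\alpha\rho(E)$. In our variables it states that, for every $l$,
\[
 N^{-2l}R^{\rm ell}_{N'}(E+\xi_1/N,\dots,E+\xi_l/N)
 \ \longrightarrow\ \rho_S(\xi_1,\dots,\xi_l)
\]
locally uniformly. For distinct masses $\rho_S(\zeta_1,\dots,\zeta_n)>0$,
because up to positive factors it is the Gram determinant of the linearly
independent functions $v\mapsto e^{iv\zeta_f}$. Taking the limit in
\eqref{ratio} gives \eqref{main}.
\end{proof}

We close this section with two examples. For the potential \eqref{old} we have
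$\kappa=1$. Provided that the leading coupling and $\rho(0)$ are positive and
that a large cut-off is imposed, \eqref{main} at $E=0$ is the formula of
\cite{A02}. If instead we add $\frac g4\tr(J\Jd)^2$ with $g>0$ to the Gaussian
action, no cut-off is needed. Then $V(x)=x^2/2+gx^4/4$, and \eqref{main} holds
for all $|E|<2b$, with $\hat\alpha=\alpha$ and
\[
 \rho(E)=\frac{1+2gb^2+gE^2}{2\pi}\sqrt{4b^2-E^2},\qquad b^2+3gb^4=1,\quad b>0 .
\]

\section{Conclusions}\label{con}

Under the assumptions (A1)--(A3), and with a large cut-off when the action does
not confine, the bulk correlations at weak non-Hermiticity depend on the
action through two numbers only. One is the Hermitian density $\rho(E)$. The
other is the second moment $\kappa$ of the anti-Hermitian part, which
renormalizes $\alpha$. Mixed words enter only through their values on
Hermitian matrices. The limit is determinantal, although no such structure was
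available at finite $N$.

Some restrictions remain. Real couplings were needed to cancel the term linear
in $\ep$ in \eqref{T}, and $U$ was taken even in order to center $\tr A$. The
couplings of $W$ stay bounded as $N$ grows, as do the non-Gaussian couplings
in \cite{A02}. A two-matrix interaction such as $N\tr H^2A^2$ in the exponent
is much stronger and is not covered by Lemma \ref{mixed}. Our action is a
single trace, so it does not include the constrained ensembles of \cite{ACV},
and unlike that work we obtain no rate of convergence. Finally, we have said
nothing about points where $\rho$ vanishes. At a soft edge the non-trivial
regime has $N\ep^2\to\infty$, and the mixed terms would have to be treated
differently there.

\end{document}
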